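# Why Is the Unpredictability Bound Tight?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalnishkan, Vovk, and Vyugin proved that, among sufficiently long binary strings, those whose predictive complexity is at least $m$ below the trivial minimax loss form a fraction of order $\beta_0^m$, where $\beta_0$ depends on the loss function. This paper gives a short proof of their theorem. Working with a base slightly smaller than $\beta_0$ reduces the lower bound to a single averaging identity. The proof needs no case analysis, no derivatives, and no concentration inequality, and it removes the smoothness assumption.

## 1 Introduction

A learner reads a binary string one bit at a time, makes a prediction before each bit, and is charged according to a loss function. By repeating the minimax prediction, the learner pays at most a fixed amount $B$ per bit. On how many strings of length $n$ can this total of $Bn$ be reduced by $m$?

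Predictive complexity, due to Vovk and Watkins [VW98], makes the question precise. For the logarithmic loss it is a variant of Kolmogorov complexity, and the question becomes the familiar one of counting compressible strings (see [LV97]). Kalnishkan, Vovk, and Vyugin [KVV05] answered it for symmetric mixable games, under smoothness and computability assumptions. They identified a constant $\beta_0\in(0,1)$ such that the fraction of these strings never exceeds $\beta_0^m$ and, for large $n$, is at least a constant multiple of $\beta_0^m$.

The lower bound is the hard part, and we know of no earlier proof other than theirs. That proof distinguishes two ways in which a certain curve can touch a line. In the first case it stops a martingale and controls the unfinished trajectories by the Chernoff bound. In the second it approximates this construction by a family of processes and balances the approximation error against the time horizon.

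We keep the strategy of [KVV05], which repeats one prediction until the desired amount has been saved. The new step is to choose and analyse this prediction using a base $\beta<\beta_0$ that depends on $m$. Since $\beta_0$ is defined as an infimum, some prediction *strictly* violates the defining inequality at $\beta$. Strictness allows us to find the prediction by search, and it also makes the unfinished trajectories negligible. If $\beta_0-\beta$ is of order $1/m$, the change of base costs only a constant factor.

The other ingredients are known. The upper bound is proved as in [KVV05]. The averaging identity is a finite-horizon form of Wald's fundamental identity [Wal44], and its use with a bound on the overshoot is classical in the ruin problem (see [Fel68], Sect. XIV.8, and the recent account [PKP+26]). We prove both in the form we need.

Sect. 2 fixes the terminology, Sect. 3 states the theorem and compares it with the original, and Sect. 4 gives the proof.

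## 2 Preliminaries

Let $\mathbb B=\{0,1\}$ and $\mathbb N=\{0,1,2,\dots\}$. We write $\mathbb B^*$ for the set of finite binary strings, $|\boldsymbol x|$ for the length of $\boldsymbol x$, and $\Lambda$ for the empty string. For $\beta\in(0,1)$ we put $\beta^{+\infty}=0$.

The symbols $\Pr_n$ and $\mathbf E_n$ refer to the uniform distribution on $\mathbb B^n$. Suppose that $M:\mathbb B^*\to[0,+\infty)$ satisfies

$$M(\Lambda)=1,\qquad M(\boldsymbol x0)+M(\boldsymbol x1)\le 2M(\boldsymbol x)\quad\text{for all }\boldsymbol x. \tag{1}$$

Summing over $\boldsymbol x\in\mathbb B^n$ gives $\mathbf E_{n+1}M\le\mathbf E_nM$, so $\mathbf E_nM\le1$ for all $n$. If (1) always holds with equality, then $\mathbf E_nM=1$.

### 2.1 Games and Predictive Complexity

The setting is that of [KVV05]. A *game* is given by a continuous computable *loss function* $\lambda:\mathbb B\times[0,1]\to[0,+\infty]$. As infinite losses are allowed, computability means that the two functions $2^{-\lambda(\omega,\cdot)}$ are computable real functions on $[0,1]$.

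A *superprediction* is a pair $(s_0,s_1)\in[0,+\infty]^2$ such that some $\gamma\in[0,1]$ satisfies $\lambda(\omega,\gamma)\le s_\omega$ for both $\omega$. The set of superpredictions is denoted by $S$. The game is *symmetric* if swapping the coordinates preserves $S$. It is *mixable* if the set

$$\mathfrak B_\beta(S)=\{(\beta^{s_0},\beta^{s_1})\mid (s_0,s_1)\in S\}$$

is convex for some $\beta\in(0,1)$.

The minimax loss, which as in [KVV05] is taken to be finite, is

$$B=\inf\{t\in\mathbb R\mid(t,t)\in S\}=\min_{\gamma}\max_{\omega}\lambda(\omega,\gamma).$$

The minimum is attained by continuity, so $[B,+\infty]^2\subseteq S$. The maximum value of a computable real function on $[0,1]$ is computable ([PR89], Ch. 0). Applying this to $\min_\omega2^{-\lambda(\omega,\cdot)}$ shows that $B$ is computable.

A *conditional superloss process* is a function $L(\boldsymbol x\mid m)$ with values in $[0,+\infty]$ such that

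- $L$ is semi-computable from above, jointly in $\boldsymbol x$ and $m$;
- $L(\Lambda\mid m)=0$;
- for all $\boldsymbol x$ and $m$, some $(s_0,s_1)\in S$ satisfies $L(\boldsymbol x\omega\mid m)\ge L(\boldsymbol x\mid m)+s_\omega$ for both $\omega$.

We only use conditions $m\in\mathbb N$; on any other condition our processes may be set to $B|\boldsymbol x|$. A *conditional predictive complexity* is a conditional superloss process $\mathcal K$ that is universal: for each conditional superloss process $L$ there is a constant $C$ with $\mathcal K\le L+C$ everywhere.

## 3 Main Result and Discussion

Call $\beta\in(0,1)$ *admissible* if $\mathfrak B_\beta(S)$ has no points above the line $x+y=2\beta^B$, that is, if

$$\beta^{s_0-B}+\beta^{s_1-B}\le2\quad\text{for all }(s_0,s_1)\in S. \tag{2}$$

Let $\beta_0$ be the infimum of the admissible numbers.

**Theorem 1 (Unpredictability Property)** *Consider a symmetric mixable game with $S\ne[B,+\infty]^2$ and with conditional predictive complexity $\mathcal K$. Then $\beta_0\in(0,1)$ and*

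$$\sup_{n,m\in\mathbb N}\frac{|\{\boldsymbol x\in\mathbb B^n\mid\mathcal K(\boldsymbol x\mid m)\le Bn-m\}|}{2^n\beta_0^m}\le1. \tag{3}$$

*If $\beta_0$ is computable, then also*

$$\inf_{m\in\mathbb N}\ \liminf_{n\to\infty}\frac{|\{\boldsymbol x\in\mathbb B^n\mid\mathcal K(\boldsymbol x\mid m)\le Bn-m\}|}{2^n\beta_0^m}>0. \tag{4}$$

This contains Theorem 1 of [KVV05]. There the boundary of $S$ is assumed to be twice differentiable near $(B,B)$. This excludes the quadrant $[B,+\infty]^2$, whose boundary has a corner at that point. The quadrant must be excluded, since it has $\beta_0=0$. Computability of $\beta_0$ is assumed in [KVV05] too. A further assumption made there, on the existence of a computable point of contact with the line, is not needed here.

An example shows why it helps to move away from $\beta_0$. For the square loss $(\omega-\gamma)^2$ we have $B=1/4$. With $\beta=e^{-\eta}$ and the prediction $1/2+u$, the inequality in (2) reads $\cosh(\eta u)\le e^{\eta u^2}$, whence $\beta_0=e^{-2}$. At $\eta=2$ only the trivial prediction $u=0$ gives equality. No useful prediction yields a martingale at this base, which is the reason for the approximation argument in [KVV05]. For any $\eta>2$, however, all sufficiently small $u\ne0$ violate the inequality, and one violation is all we need.

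Like the original theorem, (4) does not specify how large $n$ must be in terms of $m$. Lemmas 4 and 5 of [KVV05] state polynomial thresholds under their additional assumptions; we do not pursue that separate question.

## 4 Proof of the Main Theorem

We first locate $\beta_0$ and then prove the two bounds.

**PROOF of Theorem 1** Take $\beta\in(0,1)$ such that $\mathfrak B_\beta(S)$ is convex, and let $(s_0,s_1)\in S$. By symmetry and convexity, $\mathfrak B_\beta(S)$ contains the midpoint of $(\beta^{s_0},\beta^{s_1})$ and $(\beta^{s_1},\beta^{s_0})$. This midpoint is $(\beta^t,\beta^t)$ for some $(t,t)\in S$, and $t\ge B$ gives (2). Thus $\beta$ is admissible and $\beta_0<1$.

Since $S\ne[B,+\infty]^2$, some superprediction has a coordinate $B-a$ with $a>0$. In particular, $B>0$. By (2), every admissible $\beta$ satisfies $\beta^{-a}\le2$, so $\beta_0\ge2^{-1/a}>0$. Passing to the limit in (2) shows that $\beta_0$ is admissible.

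Now (3) is Lemma 2 with $\beta=\beta_0$, and (4) follows from Lemma 4. □

### 4.1 The Upper Bound

**Lemma 2** *If $\beta$ is admissible, then $\Pr_n\{\mathcal K(\boldsymbol x\mid m)\le Bn-m\}\le\beta^m$ for all $n,m\in\mathbb N$.*

**PROOF.** By (2), the function $M(\boldsymbol x)=\beta^{\mathcal K(\boldsymbol x\mid m)-B|\boldsymbol x|}$ satisfies (1), so $\mathbf E_nM\le1$. On the strings being counted, $M\ge\beta^{-m}$. □

### 4.2 Tightness of the Bound

A learner who uses the superprediction $(B-g_0,B-g_1)$ instead of $(B,B)$ gains $g_\omega$ on the outcome $\omega$. The next lemma estimates the chance that these gains reach a target $j$.

**Lemma 3** *Let $j\in\mathbb N$, $\beta\in(0,1)$, and $g_0,g_1\in[-\infty,B]$, and suppose that $\mu=(\beta^{-g_0}+\beta^{-g_1})/2>1$. Define*

$$G(\Lambda)=0,\qquad G(\boldsymbol x\omega)=\begin{cases}G(\boldsymbol x)+g_\omega&\text{if }G(\boldsymbol x)<j,\\ G(\boldsymbol x)&\text{otherwise.}\end{cases} \tag{5}$$

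*Then $\Pr_n\{G\ge j\}\ge\beta^{j+B}-\mu^{-n}$ for all $n\in\mathbb N$.*

**PROOF.** Let $T(\boldsymbol x)$ be the number of proper prefixes of $\boldsymbol x$ at which $G<j$, and put

$$M(\boldsymbol x)=\beta^{-G(\boldsymbol x)}\mu^{-T(\boldsymbol x)}.$$

Appending $\omega$ multiplies $M$ by $\beta^{-g_\omega}/\mu$ if $G(\boldsymbol x)<j$, and by $1$ otherwise. Hence (1) holds with equality and $\mathbf E_nM=1$.

No step of $G$ exceeds $B$, so $G\le j+B$ and $M\le\beta^{-j-B}$ everywhere. If $|\boldsymbol x|=n$ and $G(\boldsymbol x)<j$, then $T(\boldsymbol x)=n$, and the bound improves to $M(\boldsymbol x)\le\beta^{-j-B}\mu^{-n}$. Therefore

$$1=\mathbf E_nM\le\beta^{-j-B}\bigl(\Pr\nolimits_n\{G\ge j\}+\mu^{-n}\bigr).\qquad\square$$

It remains to choose the gains effectively and to absorb the additive constant in the definition of $\mathcal K$.

**Lemma 4** *Suppose that $B>0$ and that $\beta_0\in(0,1)$ is computable. Then there is $C\in\mathbb N$ such that, for all $m\in\mathbb N$,*

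$$\liminf_{n\to\infty}\Pr\nolimits_n\{\mathcal K(\boldsymbol x\mid m)\le Bn-m\}\ge2^{-C-2}\beta_0^{m+C+B}.$$

**PROOF.** Given $j\in\mathbb N$, put $\beta=2^{-1/(j+B)}\beta_0$. As $\beta<\beta_0$, condition (2) fails, so some prediction $\gamma$ satisfies

$$\beta^{\lambda(0,\gamma)-B}+\beta^{\lambda(1,\gamma)-B}>2.$$

By continuity we may take $\gamma$ rational. Let $g_\omega$ be a rational number slightly below $B-\lambda(\omega,\gamma)$, or $-\infty$ if this loss is infinite. Then

$$\beta^{-g_0}+\beta^{-g_1}>2,\qquad \lambda(\omega,\gamma)<B-g_\omega\ \text{ whenever }g_\omega\ne-\infty. \tag{6}$$

These are strict inequalities between computable quantities, so they can be confirmed in finite time when true. By testing all rational $\gamma\in[0,1]$ and all $g_0,g_1\in\mathbb Q\cup\{-\infty\}$ in parallel, we can therefore compute a solution of (6) from $j$.

For this solution, $(B-g_0,B-g_1)\in S$ and $g_0,g_1\le B$. Let $G_j$ be the corresponding function (5). Its values lie in $\mathbb Q\cup\{-\infty\}$ and can be computed exactly from $j$ and the string. Since $\mu>1$ does not depend on $n$, Lemma 3 gives

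$$\liminf_{n\to\infty}\Pr\nolimits_n\{G_j\ge j\}\ge\beta^{j+B}=\tfrac12\beta_0^{j+B}. \tag{7}$$

We now let the initial run of zeros specify how far beyond $m$ to aim. For $k,m\in\mathbb N$ and $\boldsymbol y\in\mathbb B^*$ define

$$L(0^k\mid m)=Bk,\qquad L(0^k1\boldsymbol y\mid m)=B(k+1+|\boldsymbol y|)-G_{m+k}(\boldsymbol y).$$

The function $L$ is computable and vanishes at $\Lambda$. At each string its increments are given either by $(B,B)$ or by one of the superpredictions $(B-g_0,B-g_1)$ found above. Thus $L$ is a conditional superloss process, and $\mathcal K\le L+C$ for some $C\in\mathbb N$ independent of the string and of $m$.

If $\boldsymbol x=0^C1\boldsymbol y$ has length $n$ and $G_{m+C}(\boldsymbol y)\ge m+C$, then

$$\mathcal K(\boldsymbol x\mid m)\le Bn-(m+C)+C=Bn-m.$$

Hence, for $n>C$,

$$\Pr\nolimits_n\{\mathcal K(\boldsymbol x\mid m)\le Bn-m\}\ge2^{-C-1}\Pr\nolimits_{n-C-1}\{G_{m+C}\ge m+C\}.$$

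Applying (7) with $j=m+C$ completes the proof. □
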